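\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\ana}[4]{#1{\triangleright}#2\,{::}\,#3{\triangleright}#4}
\newcommand{\sana}[4]{#1{\blacktriangleright}#2\,{::}\,#3{\blacktriangleright}#4}
\newcommand{\ap}[4]{#1{:}#2\,{::}\,#3{:}#4}
\newcommand{\EL}{\mathcal{EL}_\bot}
\newcommand{\ELa}{\mathcal{EL}_\bot^{\mathit{ana}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\conj}{{\sqcap}}
\newcommand{\nem}{\mathsf{ne}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tgt}{\mathrm{tgt}}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

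\title{What Follows from an Analogy Assertion?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analogy assertions allow an ontology to state that $A$ is to $B$ what $C$ is to
$D$. Schockaert, Ib\'a\~nez-Garc\'ia and Guti\'errez-Basulto gave them three
readings and tested a list of inference patterns against each. We ask what the
complete list is. We work in their logic without in-between concepts and
intra-domain roles, and find a different answer for each reading. Under the weak
semantics, subsumption is decidable in polynomial time. For statements about
natural concept names there is a complete calculus, in which analogies yield
inclusions only through rule translation and a cycle rule. Under the main
semantics, entailment is \textsc{coNP}-complete, and no sound calculus for
statements about names is complete if its rules have boundedly many premises. For
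strong analogy assertions under the weak semantics, entailment is not recursively
enumerable. The negative results use only analogies between concept names, and
they also hold for the full logic.
\end{abstract}

\section{Introduction}
Analogies can be extracted from text, which makes them a promising source of
knowledge for completing ontologies. Schockaert, Ib\'a\~nez-Garc\'ia and
Guti\'errez-Basulto \cite{SIG21} introduced the description logic $\ELa$ for this
purpose. In this logic, concepts are described by features, features are grouped
into domains, and the \emph{analogy assertion} $\ana ABCD$ says that a single
translation between domains turns $A$ into $B$ and $C$ into $D$. They consider a
main semantics, a weak semantics in which an individual may have features from two
analogous domains, and, within the latter, a strong form of the assertion. For each
reading they determine which of a number of desirable inference patterns are
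sound, notably \emph{rule translation} and \emph{rule extrapolation}.

Someone who adds a learned analogy to an ontology also needs to know what else
they have committed to. The next two examples show that this is not obvious.

\begin{example}[Reversing an inclusion]\label{exKitten}
Suppose that an ontology contains
\[
\textit{Kitten}\sqsubseteq\textit{Cat},\qquad
\ana{\textit{Cat}\,}{\textit{Kitten}}{\textit{Dog}\,}{\textit{Puppy}}.
\]
Then \textit{Kitten} has every feature of \textit{Cat}, and the two concepts have
the same finite number of features. Under each of the three readings, we obtain
$\textit{Cat}\sqsubseteq\textit{Kitten}$.
\end{example}

\begin{example}[Collapsing a progression]\label{exParent}
Under the main semantics, the single assertion
\[
\ana{\textit{Child}\,}{\textit{Parent}}{\textit{Parent}\,}{\textit{Grandparent}}
\]
entails that the three concepts are equivalent (Proposition~\ref{propMain}). Under
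the weak semantics it entails no inclusion between two of them
(Theorem~\ref{thmFlat}).
\end{example}

This raises the question of whether all inferences licensed by analogy assertions
can be listed. We are not aware of any earlier completeness or incompleteness
result for them. The \textsc{coNP} lower bound mentioned in \cite{SIG21} is
inherited from in-between concepts \cite{IGS20}, so it does not measure the cost
of analogies. To isolate that cost, we leave out in-between concepts and
intra-domain roles, while keeping all of $\EL$. We obtain the following results.
\begin{itemize}
\item Under the \emph{weak semantics}, subsumption is \textsc{PTime}-complete, and
it can be decided by reasoning about numbers of features
(Theorem~\ref{thmWeak}). Statements about natural concept names have a simple
complete calculus (Theorem~\ref{thmFlat}).
\item Under the \emph{main semantics}, analogy assertions express analogical
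proportions between sets of domains. Entailment is \textsc{coNP}-complete
(Theorem~\ref{thmMain}), and any complete list of patterns over names contains
patterns with arbitrarily many premises (Theorem~\ref{thmNoBound}).
\item \emph{Strong assertions} between names can express equations in finite
groups, so they have no effective sound and complete calculus
(Theorem~\ref{thmStrong}).
\end{itemize}

The closest earlier work lies outside description logic. Cycle rules go back to
finite implication for database dependencies \cite{CKV90}. Kisby et al.\
\cite{KBKM20} give a complete polynomial-time logic for inclusions and size
comparisons between unions of sets, and the counting part of our procedure is of
the same kind. Hannula and Virtema \cite{HV22} axiomatise the statement that two
tuples of random variables are equally distributed, using rules that resemble our
structural rules. Our canonical model has to meet both kinds of constraints at
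once, in the presence of an $\EL$ TBox and of concepts that may be empty. It uses
rapidly growing weights, in the spirit of Kreps' representation theorem
\cite{Kre79}. Theorem~\ref{thmNoBound} follows the usual method for excluding
$k$-ary axiomatisations \cite{CFP84}, and Theorem~\ref{thmStrong} rests on a
theorem of Slobodskoi \cite{Slo81}.

\section{Background}
We recall the definitions from \cite{SIG21} that we need. All proofs are in the
appendix.

\smallskip\noindent\textbf{Syntax.}
$\EL$ concepts are built from concept names, $\top$ and $\bot$ using $C\sqcap D$
and $\exists r.C$. Some concept names are designated as \emph{natural}. A
\emph{basic TBox} is a finite set of inclusions $C\sqsubseteq D$ between $\EL$
concepts and analogy assertions between conjunctions of natural names. This is
$\ELa$ with in-between concepts and intra-domain roles removed from the language.
We also allow statements $\nem(C)$, meaning that $C$ is non-empty; they can be
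expressed as $\top\sqsubseteq\exists u.C$ with a fresh role $u$.

By introducing fresh natural names for conjunctions, we may assume that analogy
assertions contain only names. We write $V$ for the set of natural names in the
TBox and the query. We tacitly add $E\sqsubseteq E$ to the TBox for each $E\in V$
and each concept $E$ of the query. For $S\subseteq V$, the conjunction of $S$ is
written $\conj S$, with $\conj\emptyset=\top$. An inclusion or analogy assertion
is \emph{flat} if all its concepts are natural names, and a \emph{flat TBox}
consists of such statements.

\smallskip\noindent\textbf{Semantics.}
A \emph{frame} consists of a finite non-empty set $\F$ of features, a partition of
$\F$ into \emph{domains} $\F_1,\dots,\F_k$, an equivalence relation $\sim$ on
$\{1,\dots,k\}$, and bijections $\sigma_{(i,j)}:\F_i\to\F_j$ for $i\sim j$ with
$\sigma_{(j,l)}\circ\sigma_{(i,j)}=\sigma_{(i,l)}$. We identify domains with their
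indices, and call $i$ and $j$ \emph{analogous} if $i\sim j$.

A \emph{weak interpretation} consists of a frame, a classical interpretation $\I$,
a map $\pi:\Delta^\I\to2^\F$, and a family $\X\subseteq2^\F$ with $\F\in\X$. A set
of features is \emph{consistent} if it includes no member of $\X$. The range of
$\pi$ must be exactly the family of consistent sets, and each $\sigma_{(i,j)}$
must map consistent subsets of $\F_i$ to consistent sets. A \emph{main
interpretation}, called domain constrained in \cite{SIG21}, must also satisfy
$\{f,g\}\in\X$ whenever $f$ and $g$ lie in distinct analogous domains.

Let $\varphi(C)=\bigcap\{\pi(d)\mid d\in C^\I\}$, so that $\varphi(C)=\F$ iff
$C^\I=\emptyset$. In a model, every $A\in V$ must satisfy
$A^\I=\{d\mid\varphi(A)\subseteq\pi(d)\}$. Put
$\varphi[S]=\bigcup_{A\in S}\varphi(A)$. If $\conj S$ is non-empty, then some
individual has exactly the features $\varphi[S]$. Hence, for $A\in V$,
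\begin{equation}\label{eqBasic}
\varphi(A)\subseteq\varphi[S]\ \text{ implies }\ \conj S\sqsubseteq A,
\quad\text{and the converse holds if $\conj S$ is non-empty.}
\end{equation}
For $A,B\in V$, it follows that $A\sqsubseteq B$ holds iff
$\varphi(B)\subseteq\varphi(A)$, even if $A$ is empty.

\smallskip\noindent\textbf{Domain translations.}
For $F\subseteq\F$, let $\delta(F)$ be the set of domains that meet $F$. Let $U$
be a set of pairs $(i,j)$ with $i\sim j$, whose first components are distinct and
whose second components are distinct. These components form the sets $\src(U)$ and
$\tgt(U)$. The map $\sigma_U$ acts as $\sigma_{(i,j)}$ on $\F_i$ for $(i,j)\in U$,
and as the identity elsewhere. Pairs $(i,i)$ have no effect, so we exclude them
and identify $\sigma_U$ with $U$. We let $U\in\mu(F,G)$ if
\[
\sigma_U(F)=G,\qquad \src(U)\subseteq\delta(F),\qquad
\tgt(U)\cap(\delta(F)\setminus\src(U))=\emptyset .
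\]
Then $\ana FG{F'}{G'}$ holds if $\mu(F,G)\cap\mu(F',G')\neq\emptyset$. The
\emph{strong} assertion $\sana FG{F'}{G'}$ holds if
$\mu(F,G)=\mu(F',G')\neq\emptyset$. In all these notations, a concept $C$ stands
for $\varphi(C)$. We write $\models_w$ and $\models_m$ for entailment over weak
and main interpretations, and $\models_c$ for classical entailment, which ignores
naturalness.

Let $\Gamma$ be the group of permutations $g$ of the domains with $g(i)\sim i$ for
all $i$. It acts on features by $gf=\sigma_{(i,g(i))}(f)$ for $f\in\F_i$. Recall
that four sets are in \emph{analogical proportion}, written
$\ap{S_1}{S_2}{S_3}{S_4}$, if $S_1\setminus S_2=S_3\setminus S_4$ and
$S_2\setminus S_1=S_4\setminus S_3$ \cite{PR13}. Equivalently, their indicator
functions satisfy $v_1+v_4=v_2+v_3$. The next proposition collects some elementary
properties. Its last part is essentially in \cite{SIG21}.

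\begin{proposition}\label{propTranslations}
In any frame, if $U\in\mu(F,G)\cap\mu(F',G')$, then:
\begin{enumerate}
\item $\ap{\delta(F)}{\delta(G)}{\delta(F')}{\delta(G')}$;
\item $U\in\mu(F\cup F',G\cup G')$;
\item some $g\in\Gamma$ satisfies $gF=G$ and $gF'=G'$.
\end{enumerate}
Moreover, the relation that holds between $(F,F')$ and $(G,G')$ when
$\ana FG{F'}{G'}$ is an equivalence relation.
\end{proposition}

\section{The Weak Semantics}
\subsection{A Saturation Procedure}
Let $\K$ be a finite set of inclusions and non-emptiness statements. A concept $C$
is \emph{inhabited} if $\K\models_c\nem(C)$, and a set $S\subseteq V$ is inhabited
if $\conj S$ is. By \eqref{eqBasic}, an inclusion $\conj S\sqsubseteq A$
constrains features only if $\conj S$ is non-empty. We therefore keep a separate
set $\Hc$ of implications $P\to Q$, with $P,Q\subseteq V$, whose intended meaning
is $\varphi[Q]\subseteq\varphi[P]$. A set $S\subseteq V$ is \emph{closed} if:
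\begin{itemize}
\item $P\subseteq S$ and $(P\to Q)\in\Hc$ imply $Q\subseteq S$;
\item if $S'\subseteq S$ is inhabited, $A\in V$ and
$\K\models_c\conj S'\sqsubseteq A$, then $A\in S$.
\end{itemize}
We write $\cl(S)$ for the least closed superset of $S$, and $\cl(A)$ for
$\cl(\{A\})$.

Let $\T$ be a basic TBox. We may assume that, along with $\ana ABCD$, it contains
$\ana CDAB$ and $\ana BADC$. For each $\ana ABCD$ in $\T$, put
\[
\{A\}\approx\{B\},\qquad \{A,C\}\approx\{B,D\}.
\]
Initially $\Hc$ is empty and $\K$ consists of the inclusions and non-emptiness
statements of $\T$. We apply the following rules until nothing changes or $\K$ is
classically unsatisfiable.
\begin{description}
\item[Non-emptiness] If $\ana ABCD$ is in $\T$ and $A$ is inhabited, add $\nem(B)$
to $\K$.
\item[Top] If $\ana ABCD$ is in $\T$ and $A\in\cl(\emptyset)$, add
$C\sqsubseteq D$ to $\K$.
\item[Cycle] If $n\geq1$, and $P_i\approx Q_i$ and $P_{i+1}\subseteq\cl(Q_i)$ for
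all $i\in\mathbb Z_n$, add each $P_{i+1}\to Q_i$ to $\Hc$ and each
$\conj P_{i+1}\sqsubseteq\conj Q_i$ to $\K$.
\end{description}
We call the final $\K$ the \emph{saturation} of $\T$.

To answer analogy queries, we use the final closure operator. For each $\ana ABCD$
in $\T$, and any two (possibly equal) members $(P,Q)$ and $(P',Q')$ of the list
\[
(\emptyset,\emptyset),\quad(\{A\},\{B\}),\quad(\{C\},\{D\}),\quad(\{A,C\},\{B,D\}),
\]
we \emph{link} $(\cl(P),\cl(P'))$ to $(\cl(Q),\cl(Q'))$. Linking is symmetric. Let
$\cong$ be its reflexive and transitive closure on pairs of closed sets.

\begin{theorem}\label{thmWeak}
Let $\T$ be a basic TBox.
\begin{enumerate}
\item $\T\models_w C\sqsubseteq D$ iff the saturation of $\T\cup\{\nem(C)\}$
classically entails $C\sqsubseteq D$. Deciding this is \textsc{PTime}-complete.
\item Suppose that $\T$ has a weak model, and that $A,B,C,D\in V$ are non-empty in
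all its weak models. Then $\T\models_w\ana ABCD$ iff one of the following holds:
\begin{enumerate}
\item $\cl(A)=\cl(B)$ and $\cl(C)=\cl(D)$;
\item $A,C\notin\cl(\emptyset)$ and $(\cl(A),\cl(C))\cong(\cl(B),\cl(D))$.
\end{enumerate}
This can be checked in polynomial time.
\end{enumerate}
\end{theorem}

The three rules use very little of what an analogy assertion says. This has the
following consequence.

\begin{corollary}\label{corCounting}
The inclusions that a basic TBox entails under the weak semantics do not change if
$\ana ABCD$ is instead taken to mean that
\[
|\varphi(A)|=|\varphi(B)|,\qquad|\varphi(C)|=|\varphi(D)|,\qquad
|\varphi(A)\cap\varphi(C)|=|\varphi(B)\cap\varphi(D)|,
\]
and that $\varphi(A)=\varphi(B)$ and $\varphi(C)=\varphi(D)$ whenever $\varphi(A)$
or $\varphi(C)$ is empty.
\end{corollary}

\noindent The three equations say that $A$ and $C$ have the same numbers of common
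and distinctive features as $B$ and $D$. These are the quantities from which
Tversky's contrast model computes similarity \cite{Tve77}. Apart from the
degenerate clause, a weak analogy thus contributes to subsumption exactly what
``$A$ resembles $C$ as much as $B$ resembles $D$'' contributes.

\subsection{A Complete List of Inference Patterns}
For flat statements we need no assumptions about non-emptiness. Consider the
following rules, where $A\equiv B$ abbreviates two inclusions.
\begin{description}
\item[W1] Infer $A\sqsubseteq A$. From $A\sqsubseteq B$ and $B\sqsubseteq C$ infer
$A\sqsubseteq C$.
\item[W2] From $A\equiv B$ and $C\equiv D$ infer $\ana ABCD$.
\item[W3] From $\ana ABCD$ infer $\ana CDAB$, $\ana BADC$ and $\ana ABAB$.
\item[W4] From $\ana ABCD$ and $\ana B{B'}D{D'}$ infer $\ana A{B'}C{D'}$.
\item[W5] From $\ana ABCD$ and $A\sqsubseteq C$ infer $B\sqsubseteq D$.
\item[W6] From $\ana{A_i}{B_i}{A_i}{B_i}$ and $B_i\sqsubseteq A_{i+1}$ for all
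$i\in\mathbb Z_n$, where $n\geq1$, infer each $A_{i+1}\sqsubseteq B_i$.
\end{description}
W5 is rule translation, and W6 generalises Example~\ref{exKitten}.

\begin{theorem}\label{thmFlat}
A flat TBox entails a flat statement under the weak semantics iff the statement is
derivable by W1--W6. This is decidable in polynomial time. If the TBox contains
only analogy assertions, then W1--W5 suffice.
\end{theorem}

\section{The Main Semantics}
\subsection{Analogical Proportions between Domains}
Analogy assertions were introduced because analogical proportions between feature
sets do not support rule extrapolation. Under the main semantics, proportions
reappear one level higher. The \emph{shape} $\sh(F)$ of $F\subseteq\F$ maps each
$\Gamma$-orbit $o$ of features to $|F\cap o|$. Intuitively, it records what is
left of $F$ when analogous domains are identified. Call $F$ \emph{separated} if it
meets at most one domain from each $\sim$-class, and \emph{admissible} if it is
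separated or equal to $\F$. In a main interpretation, every $\varphi(C)$ is
admissible.

\begin{proposition}\label{propMain}
For admissible sets, $\ana FG{F'}{G'}$ holds iff
\[
\sh(F)=\sh(G),\qquad\sh(F')=\sh(G'),\qquad
\ap{\delta(F)}{\delta(G)}{\delta(F')}{\delta(G')}.
\]
Moreover, an admissible set $F$ is determined by $\sh(F)$ and $\delta(F)$.
\end{proposition}

\noindent In Example~\ref{exParent}, the three concepts have the same shape, and
the indicator functions of their sets of domains satisfy $v_1+v_3=2v_2$. As these
functions take values in $\{0,1\}$, they coincide.

\subsection{Complexity and Inference Patterns}
The \emph{four-feature frame} has two analogous domains $\{a_0,b_0\}$ and
$\{a_1,b_1\}$, where $a_0$ corresponds to $a_1$ and $b_0$ to $b_1$.

\begin{theorem}\label{thmMain}
Under the main semantics:
\begin{enumerate}
\item a flat TBox entails a flat statement iff the statement holds in all its
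models over the four-feature frame;
\item entailment of inclusions and analogy assertions from basic TBoxes is in
\textsc{coNP};
\item subsumption is \textsc{coNP}-hard, already for TBoxes that consist of
analogy assertions between names.
\end{enumerate}
\end{theorem}

Although each flat pattern can be tested on four features, the valid patterns
cannot be generated from finitely many of them. We use the following family,
where $n\geq2$:
\begin{equation}\label{eqRound}
\{\ana O{Y_i}{X_i}{X_{i+1}}\mid i\in\mathbb Z_n\}\ \models_m\ O\sqsubseteq Y_1 .
\end{equation}
Intuitively, a round trip cannot consist of steps that all lead away from the same
concept $O$. A \emph{flat rule} is a rule whose premises and conclusion are flat.

\begin{theorem}\label{thmNoBound}
The entailment \eqref{eqRound} holds. It cannot be derived using W1--W6 together
with all flat rules that are sound for the main semantics and have fewer than $n$
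premises.
\end{theorem}

\section{Strong Analogy Assertions}
Under the weak semantics, $\mu(A,B)$ can have several elements. A strong assertion
equates two such sets, which is enough to express multiplication in a finite
group.

\begin{theorem}\label{thmStrong}
Consider pairs $(\T,A\sqsubseteq B)$ in which $\T$ is a finite set of strong
analogy assertions between natural names, and $A,B$ are natural names. The set of
such pairs with $\T\models_w A\sqsubseteq B$ is not recursively enumerable. The
same holds for queries of the form $\sana AAAB$.
\end{theorem}

\noindent No effective calculus is therefore sound and complete for strong
assertions, whatever auxiliary symbols it uses. Finally, restricting the language
does not affect our results about names.

\begin{proposition}\label{propFull}
Under either semantics, entailment between flat statements, including strong
assertions between names, is the same in the full logic $\ELa$ as in the logic
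considered here.
\end{proposition}

\section{Conclusions}
The three readings of analogy assertions differ by small changes in their
definitions, but they lead to different kinds of reasoning: comparing sizes of
sets, solving linear equations over $\{0,1\}$, and solving equations in finite
groups. In particular, the disjointness of analogous domains, which secures rule
extrapolation in \cite{SIG21}, raises the complexity of subsumption for basic
TBoxes from \textsc{PTime} to \textsc{coNP}.

Our upper bounds do not cover in-between concepts or intra-domain roles. In a
basic TBox, an analogy between existential restrictions has to be asserted
explicitly, through natural names for them. We have also not determined the
complexity of analogy queries under the weak semantics when the TBox is not flat
and the queried concepts may be empty.

\appendix
\section{Proofs}
\subsection*{Proof of Proposition \ref{propTranslations}}
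A \emph{matching} from $F$ to $G$ is a bijection $b:\delta(F)\to\delta(G)$ such
that $b(i)\sim i$ and $\sigma_{(i,b(i))}(F\cap\F_i)=G\cap\F_{b(i)}$ for all $i$.
Its \emph{moving part} is $\{(i,b(i))\mid b(i)\neq i\}$. The conditions defining
$U\in\mu(F,G)$ say that $U$, extended by the identity on
$\delta(F)\setminus\src(U)$, is a matching. Thus $\mu(F,G)$ is the set of moving
parts of matchings from $F$ to $G$.

For (1), note that $\delta(F)\setminus\delta(G)=\src(U)\setminus\tgt(U)$ and
$\delta(G)\setminus\delta(F)=\tgt(U)\setminus\src(U)$, and likewise for $F',G'$.
Part (2) follows from the definition of $\mu$, since $\delta$ and $\sigma_U$
preserve unions. For (3), extend the matching given by (2) to some $g\in\Gamma$.
Then $g$ agrees with $\sigma_U$ on $F\cup F'$.

Reflexivity and symmetry follow by taking identity and inverse matchings. For
transitivity, let the matchings $b$ from $F$ to $G$ and $b'$ from $F'$ to $G'$
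have moving part $U$. Let $c$ from $G$ to $H$ and $c'$ from $G'$ to $H'$ have
moving part $W$. Suppose that $c(b(i))\neq i$. If $b(i)\neq i$, then $b'(i)=b(i)$.
If $b(i)=i$, then $i\in\src(W)\subseteq\delta(G')$, and $i\notin\tgt(U)$ because
$b$ is injective. The preimage of $i$ under $b'$ is then $i$, so again
$b'(i)=b(i)$. As $c$ and $c'$ agree wherever both are defined,
$c'(b'(i))=c(b(i))$. By symmetry, $cb$ and $c'b'$ have the same moving part. \qed

\subsection*{Proof of Theorem \ref{thmWeak} and Corollary \ref{corCounting}}
We first show how to turn a feature assignment into a model. Let $\K$ be
classically satisfiable, and put
$\tp(C)=\{A\in V\mid\K\models_c C\sqsubseteq A\}$. Let $\Lambda$ consist of $\top$
and the inhabited subconcepts of $\K$. The sets $\tp(C)$ with $C\in\Lambda$ are
the \emph{types} of $\K$. Classical reasoning in $\EL$ is polynomial \cite{BBL05},
and $C$ is inhabited iff $\K\cup\{C\sqsubseteq\bot\}$ is unsatisfiable. Hence the
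types can be computed in polynomial time.

We use the standard canonical construction. Take a set of individuals, each
labelled by an inhabited concept $\lambda(d)$, such that every member of $\Lambda$
is a label. Put
\[
A^\I=\{d\mid\K\models_c\lambda(d)\sqsubseteq A\},\qquad
r^\I=\{(d,e)\mid\K\models_c\lambda(d)\sqsubseteq\exists r.\lambda(e)\}.
\]
By induction on the subconcepts $E$ of $\K$,
\begin{equation}\label{eqCanon}
d\in E^\I\quad\text{iff}\quad\K\models_c\lambda(d)\sqsubseteq E .
\end{equation}
The case of $\bot$ uses the satisfiability of $\K$. For $\exists r.E$, note that
$\K\models_c\lambda(d)\sqsubseteq\exists r.E$ makes $E$ inhabited, so that $E$ is
a label. Thus $\I$ is a classical model of $\K$. Using only labels from $\Lambda$,
we see that \emph{$S\subseteq V$ is inhabited iff it is contained in a type}.

\begin{lemma}\label{lemRealise}
Let $\K$ be classically satisfiable. Take a frame with at least two domains and a
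map $\Phi:V\to2^\F$, and put $\Phi[S]=\bigcup_{A\in S}\Phi(A)$. Suppose that:
\begin{enumerate}
\item[(i)] for each type $M$, we have $\Phi[M]\neq\F$, and
$\Phi(A)\subseteq\Phi[M]$ only if $A\in M$;
\item[(ii)] if $S$ is inhabited and $A\in\tp(\conj S)$, then
$\Phi(A)\subseteq\Phi[S]$;
\item[(iii)] no $\Phi(A)$ meets exactly one domain.
\end{enumerate}
Then $\K$ has a weak model over this frame in which $\varphi(A)=\Phi(A)$ for
inhabited $A\in V$, while the other names in $V$ are empty. For subconcepts $C,D$
of $\K$ with $C$ inhabited, this model satisfies $C\sqsubseteq D$ only if
$\K\models_c C\sqsubseteq D$. If $\Phi[M]$ is separated for every type $M$, it is
a main model.
\end{lemma}
\begin{proof}
Let $\X$ consist of the sets that are contained neither in a single domain nor in
$\Phi[M]$ for a type $M$. The consistent sets are then exactly the sets outside
$\X$. We have $\F\in\X$, and all subsets of a single domain are consistent, so the
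condition on the maps $\sigma_{(i,j)}$ holds. If each $\Phi[M]$ is separated, the
additional condition for main interpretations holds too.

For consistent $F$, let $S_F=\{A\mid\Phi(A)\subseteq F\}$. If $F\subseteq\Phi[M]$,
then $S_F\subseteq M$ by (i). If $F$ lies in one domain, then
$\Phi[S_F]=\emptyset$ by (iii), so $S_F\subseteq\tp(\top)$ by (i). Hence $S_F$ is
inhabited, and $\tp(\conj S_F)=S_F$ by (ii).

Apply the canonical construction with the following individuals. For each
consistent $F$, take $d_F$ with label $\conj S_F$ and $\pi(d_F)=F$. For each
$C\in\Lambda$, take $d_C$ with label $C$ and $\pi(d_C)=\Phi[\tp(C)]$. By the
previous paragraph and (i), we have $A^\I=\{d\mid\Phi(A)\subseteq\pi(d)\}$ for all
$A\in V$. If $A$ is inhabited, then $\Phi(A)$ is consistent, and $d_{\Phi(A)}$
shows that $\varphi(A)=\Phi(A)$. Otherwise $A^\I=\emptyset$, since all labels are
inhabited. In both cases $A$ is interpreted as a natural concept. The claim about
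$C\sqsubseteq D$ follows from \eqref{eqCanon} for $d_C$.
\end{proof}

\paragraph{Soundness.}
We show that throughout the procedure, every weak model of $\T$ satisfies $\K$,
and satisfies $\varphi[Q]\subseteq\varphi[P]$ for each $P\to Q$ in $\Hc$. While
this invariant holds, $\{A\mid\varphi(A)\subseteq\varphi[S]\}$ is closed by
\eqref{eqBasic}, so
\begin{equation}\label{eqClosure}
\varphi[\cl(S)]=\varphi[S].
\end{equation}
By Proposition~\ref{propTranslations}(3), $P\approx Q$ implies
$|\varphi[P]|=|\varphi[Q]|$. This justifies Non-emptiness, because $A$ is empty
iff $|\varphi(A)|=|\F|$. In Top we have $\varphi(A)=\emptyset$, so the witnessing
$U$ is empty and $\varphi(C)=\varphi(D)$. In Cycle we have
$\varphi[P_{i+1}]\subseteq\varphi[Q_i]$ and $|\varphi[Q_i]|=|\varphi[P_i]|$ around
the cycle. As $\F$ is finite, all these inclusions are equalities.

\paragraph{Running time.}
Only $O(|\T|^2)$ statements can be added. In the second closure condition, it
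suffices to test the sets $S'=S\cap M$ for types $M$, so $\cl(S)$ is computable in
polynomial time. The conclusions of Cycle correspond to the arcs that lie on a
cycle in the following graph: its nodes are the pairs $(P,Q)$ with $P\approx Q$,
and there is an arc from $(P,Q)$ to $(P',Q')$ if $P'\subseteq\cl(Q)$. Finally,
there are $O(|\T|)$ links, so $\cong$ can be tested by graph reachability.

\paragraph{The canonical model.}
Suppose that the saturation $\K$ is classically satisfiable. Let $L$ be the family
of closed sets. Its least element is $Z=\cl(\emptyset)$ and its greatest element
is $V$. Every type is closed, because each implication in $\Hc$ is mirrored by an
inclusion in $\K$.

\emph{Step 1: heights.} There is a map $h:L\to\{1,2,\dots\}$ such that
\[
S\subsetneq S'\ \Rightarrow\ h(S)>h(S'),\qquad
P\approx Q\ \Rightarrow\ h(\cl(P))=h(\cl(Q)).
\]
To see this, draw a \emph{strict} arc from $S'$ to $S$ when $S\subsetneq S'$, and
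a \emph{neutral} arc from $\cl(P)$ to $\cl(Q)$ when $P\approx Q$. Suppose that a
closed walk contains a strict arc. It must also contain a neutral arc. If we list
its neutral arcs in order, from $\cl(P_i)$ to $\cl(Q_i)$, then
$\cl(P_{i+1})\subseteq\cl(Q_i)$ for all $i$, and one of these inclusions is
proper. This is impossible, since Cycle gives $Q_i\subseteq\cl(P_{i+1})$. We can
thus let $h(S)$ be one plus the largest number of strict arcs on a walk ending in
$S$. Since $\approx$ is symmetric, $h$ has both properties.

Note that $Z$ is the only closed set of height $h(Z)$, and that $\cong$ preserves
the height of each coordinate.

\emph{Step 2: weights.} Let $n=|L|^2$ and $N=n^2+1$. Give the $\cong$-classes
distinct numbers from $\{1,\dots,n\}$, and let $c(S,S')$ be the number of the
class of $(S,S')$. Define
\[
m(S,S')=c(S,S')\cdot N^{h(S)+h(S')}.
\]
As $1\leq c<N$, two pairs have the same value of $m$ iff they are related by
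$\cong$. Order $L^2$ by coordinatewise inclusion, and define integers $w(s)$ from
the top down by
\[
m(s)=\sum_{t\geq s}w(t).
\]
We claim that $0<w(s)\leq m(s)$. Assume this for all $t>s$, and let $e$ be the
exponent of $N$ in the definition of $m(s)$. Each $t>s$ has a smaller exponent, so
\[
0\leq\sum_{t>s}w(t)\leq n\cdot nN^{e-1}<N^e\leq m(s),
\]
which proves the claim for $s$.

\emph{Step 3: features.} For each $(R,R')\in L^2$, create $w(R,R')$ domains $x$,
and put $R_0(x)=Z$, $R_1(x)=R$ and $R_2(x)=R'$ for each of them. There are at
least $w(V,V)\geq4$ domains. Domain $x$ has the features $(x,0)$, $(x,1)$ and
$(x,2)$. All domains are analogous, with $\sigma_{(x,y)}(x,j)=(y,j)$. Let
\[
\Phi(A)=\{(x,j)\mid A\notin R_j(x)\}.
\]
By the definition of $w$, for all $P,P'\subseteq V$,
\begin{equation}\label{eqCount}
|\{x\mid P\subseteq R_1(x),\ P'\subseteq R_2(x)\}|=m(\cl(P),\cl(P')).
\end{equation}
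Every closed set occurs as some $R_1(x)$, so $\Phi(A)\subseteq\Phi[S]$ iff
$A\in\cl(S)$. A feature $(x,1)$ with $R_1(x)=V$ belongs to no $\Phi(A)$. These two
facts give (i) and (ii) of Lemma~\ref{lemRealise}. Condition (iii) holds because
$\Phi(A)$ is empty for $A\in Z$, and contains every $(x,0)$ otherwise. Let $\I^*$
be the weak model of $\K$ provided by the lemma.

\emph{Step 4: $\I^*$ satisfies each $\ana ABCD$ in $\T$.} By Step 1, $A\in Z$ iff
$B\in Z$, and $C\in Z$ iff $D\in Z$. Suppose that $A,B\in Z$. They are inhabited,
as $Z\subseteq\tp(\top)$, so $\varphi(A)=\varphi(B)=\emptyset$. The rule Top has
put $C\sqsubseteq D$ and $D\sqsubseteq C$ into $\K$, so $U=\emptyset$ is a
witness. The case $C,D\in Z$ is symmetric.

Now suppose that none of the four names is in $Z$. Consider the conditions
\[
A\in R_1(x),\qquad C\in R_1(x),\qquad A\in R_2(x),\qquad C\in R_2(x),
\]
and the corresponding four conditions for $B$ and $D$. By \eqref{eqCount} and the
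definition of links, each subset of the first four conditions is satisfied by as
many domains as the corresponding subset of the second four. By
inclusion--exclusion, the same holds for each exact pattern of truth values. Hence
some permutation $g$ of the domains satisfies $g\Phi(A)=\Phi(B)$ and
$g\Phi(C)=\Phi(D)$. By Non-emptiness, either $A$ and $B$ are both inhabited, or
$\varphi(A)=\varphi(B)=\F$. In both cases $g\varphi(A)=\varphi(B)$, and similarly
$g\varphi(C)=\varphi(D)$. All four sets meet every domain, so $g$ is a matching
for both pairs. Its moving part witnesses the assertion.

\paragraph{Part 1.}
Adding $\nem(C)$ does not affect whether $C\sqsubseteq D$ is entailed, so assume
that it is in $\T$. If $\K\models_c C\sqsubseteq D$, then
$\T\models_w C\sqsubseteq D$ by soundness. Otherwise $\K$ is satisfiable, and
$\I^*$ is a weak model of $\T$ that violates $C\sqsubseteq D$. Without natural
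names, the criterion is classical entailment, so \textsc{PTime}-hardness follows
from propositional Horn entailment.

\paragraph{Part 2.}
By soundness $\K$ is satisfiable. The four names are non-empty in $\I^*$, so they
are inhabited. Suppose that $\T\models_w\ana ABCD$, and let $U$ witness this in
$\I^*$. If $A\in Z$ or $C\in Z$, then $U=\emptyset$. Thus $\Phi(A)=\Phi(B)$ and
$\Phi(C)=\Phi(D)$, which gives (a). Otherwise,
Proposition~\ref{propTranslations}(3) and \eqref{eqCount} give
$m(\cl(A),\cl(C))=m(\cl(B),\cl(D))$, and hence (b).

Conversely, take any weak model of $\T$. Under (a), $U=\emptyset$ is a witness by
\eqref{eqClosure}. Under (b), take a chain of links from $(\cl(A),\cl(C))$ to
$(\cl(B),\cl(D))$. Heights are preserved along the chain, so no coordinate is $Z$
and no link uses $(\emptyset,\emptyset)$. By
Proposition~\ref{propTranslations}(2) and \eqref{eqClosure}, each of these links,
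say from $(S,S')$ to $(R,R')$, satisfies
$\ana{\varphi[S]}{\varphi[R]}{\varphi[S']}{\varphi[R']}$. The last part of
Proposition~\ref{propTranslations} now gives $\ana ABCD$.

\paragraph{The corollary.}
Every weak model of $\T$ is a model under the counting reading, so that reading
entails no additional inclusions. Conversely, the soundness argument used only the
conditions of the counting reading. By Part 1, that reading therefore entails
every inclusion that the weak semantics does. \qed

\subsection*{Proof of Theorem \ref{thmFlat}}
Recall that $A\sqsubseteq B$ holds iff $\varphi(B)\subseteq\varphi(A)$. The
soundness of W1--W6 then follows from Proposition~\ref{propTranslations} and the
finiteness of $\F$. There are $O(|V|^4)$ flat statements over $V$, and the
conclusions of W6 can be found by cycle detection. The closure under the rules is
thus computable in polynomial time.

For completeness, let $\T$ be closed under W1--W6 over $V$. In this proof,
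$\sqsubseteq$ denotes the preorder on $V$ given by $\T$. We saturate
$\T\cup\{\nem(\conj V)\}$. Initially $\K$ is satisfiable, every set is inhabited,
and the closed sets are the sets that are upward closed under $\sqsubseteq$. We
claim that the procedure adds only redundant statements. This is clear for
Non-emptiness, and Top does not apply while $\cl(\emptyset)=\emptyset$. For Cycle,
it suffices to find a function $\nu$ on upward closed sets that is strictly
increasing under inclusion and has $\nu(\cl(P))=\nu(\cl(Q))$ for $P\approx Q$.
Indeed, every instance of Cycle then has $\cl(P_{i+1})=\cl(Q_i)$ already.

Draw a neutral arc from $A$ to $B$ if $\ana ABAB$ is in $\T$. Draw a strict arc
from $B$ to $A$ if $A\sqsubseteq B$ but not $B\sqsubseteq A$. By W6, padded with
trivial premises from W1 and W2, no closed walk contains a strict arc. Let
$\rho(A)$ be the largest number of strict arcs on a walk ending in $A$. Then
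$\rho$ is constant along neutral arcs, and hence on $\equiv$-classes, and
$\rho(A)>\rho(B)$ if $A$ is strictly below $B$. Let $\nu(S)$ be the sum of
$(|V|+1)^{\rho(A)}$ over the minimal elements $A$ of $S$, counting each
$\equiv$-class once.

Suppose that $S\subsetneq S'$. Some minimal element of $S'$ lies outside $S$; let
$A$ be one with the largest $\rho$. A minimal element of $S$ that is not minimal
in $S'$ lies strictly above a minimal element of $S'$ outside $S$, so its
$\rho$-value is below $\rho(A)$. There are at most $|V|$ such elements, and
therefore $\nu(S)<\nu(S')$. Next, let $\ana ABCD$ be in $\T$. Then
$\rho(A)=\rho(B)$ and $\rho(C)=\rho(D)$. By W3 and W5, $A\sqsubseteq C$ iff
$B\sqsubseteq D$, and $C\sqsubseteq A$ iff $D\sqsubseteq B$. Hence $\nu$ respects
$\approx$, which proves the claim.

By Theorem~\ref{thmWeak}(1), every entailed flat inclusion is now in $\T$. Let
$\ana ABCD$ be entailed, and apply Theorem~\ref{thmWeak}(2). In case (a), the
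assertion is in $\T$ by W2. In case (b), call the sets $\cl(E)$ with $E\in V$
\emph{principal}. Consider a link that starts at a pair of principal sets and
comes from $\ana{A'}{B'}{C'}{D'}$. It does not use $(\emptyset,\emptyset)$. If it
uses $(\{A',C'\},\{B',D'\})$, then $A'$ and $C'$ are comparable, since
$\cl(\{A',C'\})$ is principal. By W3 and W5, we can then use $(\{A'\},\{B'\})$ or
$(\{C'\},\{D'\})$ instead, without changing the closures. So, by W3, the link goes
from $(\cl(A''),\cl(C''))$ to $(\cl(B''),\cl(D''))$ for some
$\ana{A''}{B''}{C''}{D''}$ in $\T$. By induction, every link of the chain has this
form. Joining the links with W2 and W4 shows that $\ana ABCD$ is in $\T$.

Finally, suppose that we start from analogy assertions only. By induction on
derivations, whenever W1--W5 derive an inclusion, they also derive its converse.
Hence W6 adds nothing. \qed

\subsection*{Proof of Proposition \ref{propMain}}
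The three conditions are necessary by Proposition~\ref{propTranslations}. For the
converse, let $F$ and $G$ be admissible sets of the same shape, and put
\[
U=\{(i,j)\mid i\in\delta(F)\setminus\delta(G),\
j\in\delta(G)\setminus\delta(F),\ i\sim j\}.
\]
We show that $U\in\mu(F,G)$. If one of the two sets is $\F$, so is the other, and
$U=\emptyset$. Otherwise both are separated and meet the same $\sim$-classes. In
each such class, map the domain met by $F$ to the domain met by $G$. An orbit has
exactly one feature in each domain of its class, so this map is a matching, and
its moving part is $U$.

The set $U$ depends only on the two differences between $\delta(F)$ and
$\delta(G)$. By the proportion, the same $U$ therefore works for $F'$ and $G'$. If
$\delta(F)=\delta(G)$, then $U=\emptyset$ and $F=G$. \qed

\subsection*{Proof of Theorem \ref{thmMain}}
Over a frame with two distinct analogous domains, every assignment of admissible
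sets to $V$ is realised by a main interpretation. Take the separated sets as
individuals, let $\pi$ be the identity, and let $\X$ consist of the other sets.
Interpret each name by the individuals that include its assigned set.

Let $\I$ be a main interpretation and let $f\in\F_i$. We map each feature
$e\in\F_l$ to a subset $p_f(e)$ of the four-feature frame. If $l\not\sim i$, then
$p_f(e)=\emptyset$. Otherwise, let $j=1$ if $l=i$ and $j=0$ if $l\neq i$. Put
$p_f(e)=\{a_j,b_j\}$ if $e$ is in the orbit of $f$, and $p_f(e)=\{a_j\}$ if not.
Extend $p_f$ to sets by taking unions. Then $p_f$ maps separated sets to separated
sets, and
\begin{equation}\label{eqWitness}
b_1\in p_f(F)\quad\text{iff}\quad f\in F .
\end{equation}
Let $\varphi_f(A)=p_f(\varphi(A))$ if $A$ is non-empty, and let $\varphi_f(A)$
consist of all four features otherwise.

\begin{lemma}\label{lemProject}
A flat statement holds in $\I$ iff it holds under $\varphi_f$ for every $f\in\F$.
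\end{lemma}
\begin{proof}
Each $\varphi_f$ preserves emptiness and non-emptiness of names. For inclusions,
the claim then follows from the monotonicity of $p_f$ and \eqref{eqWitness}. For
$\ana ABCD$ we use Proposition~\ref{propMain}.

Let $F$ be separated and $f\in\F_i$. The set $p_f(F)$ meets $\{a_0,a_1\}$ iff $F$
meets a domain analogous to $i$. It meets $\{b_0,b_1\}$ iff $F$ meets the orbit of
$f$. Hence $\sh(F)$ determines $\sh(p_f(F))$. If $v$ is the indicator function of
$\delta(F)$, then that of $\delta(p_f(F))$ has the value $v(i)$ at $1$, and the
value $\sum_{l\sim i,\,l\neq i}v(l)$ at $0$. Both are linear in $v$. So a true
assertion between non-empty names stays true. If a true assertion contains an
empty name, then Proposition~\ref{propMain} gives $\varphi(A)=\varphi(B)$ and
$\varphi(C)=\varphi(D)$, and these equalities are preserved.

Now suppose that the assertion is false. If exactly one of $A,B$ is empty, or
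exactly one of $C,D$, then it is false under every $\varphi_f$. If one of these
pairs consists of non-empty names of different shapes, choose $f$ in an orbit that
only one of them meets. In the remaining case, the equation between the indicator
functions fails at some domain $i$. For $f\in\F_i$, it then fails under
$\varphi_f$ at domain $1$.
\end{proof}

\paragraph{Part 1.} This follows directly from Lemma~\ref{lemProject}.

\paragraph{Part 2.}
A certificate of non-entailment consists of a frame, a map $\Phi$, and a set $\K$
that contains the inclusions and non-emptiness statements of $\T$. Let
$\varphi'(A)$ be $\Phi(A)$ if $A$ is inhabited, and the set of all features
otherwise. We check that:
\begin{itemize}
\item $\K$ is satisfiable and all hypotheses of Lemma~\ref{lemRealise} hold,
including separation;
\item the analogy assertions of $\T$ hold under $\varphi'$;
\item the query is an analogy assertion that fails under $\varphi'$, or an
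inclusion $C\sqsubseteq D$ with $C$ inhabited and
$\K\not\models_c C\sqsubseteq D$.
\end{itemize}
If these checks succeed, Lemma~\ref{lemRealise} provides a main countermodel. They
take polynomial time. For analogy assertions we use Proposition~\ref{propMain}.
Condition (ii) holds iff, for each type $M$ and each feature $e$, the set
$S_{M,e}=\{A\in M\mid e\notin\Phi(A)\}$ satisfies $\tp(\conj S_{M,e})=S_{M,e}$.
This is necessary because $\tp(\conj S_{M,e})\subseteq M$ and
$e\notin\Phi[S_{M,e}]$. It is sufficient because every inhabited $S$ with
$e\notin\Phi[S]$ is contained in some $S_{M,e}$.

Conversely, let $\I$ be a main countermodel. Let $\mathit{sub}$ consist of $\top$
and the subconcepts of $\T$ and the query. Let $\K$ consist of all statements
$\nem(C)$ and $C\sqsubseteq D$ with $C,D\in\mathit{sub}$ that hold in $\I$. A
concept $C\in\mathit{sub}$ is then inhabited iff $C^\I\neq\emptyset$, and
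$\tp(C)=\{A\in V\mid C^\I\subseteq A^\I\}$. For each type $M$, it follows that
$\varphi[M]$ is separated, and that $\varphi(A)\subseteq\varphi[M]$ only if
$A\in M$.

Choose a non-empty set $W\subseteq\F$ of polynomial size that meets
$\varphi(A)\setminus\varphi[M]$ for each type $M$ and each non-empty $A\notin M$.
If the query is an analogy assertion, let $W$ also contain some $f$ such that the
query fails under $\varphi_f$. The new frame is the disjoint union of two copies
of the four-feature frame for each $f\in W$, where domains from different copies
are not analogous. Let $\Phi(A)$ agree with $\varphi_f(A)$ on both copies for $f$.

Each $\Phi[M]$ is separated, so it is not the set of all features. Together with
\eqref{eqWitness} and the choice of $W$, this gives (i). Condition (ii) holds for
$\varphi$ by \eqref{eqBasic}, and it carries over to $\Phi$ because each $p_f$
preserves unions. Condition (iii) holds because we took two copies. We have
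$\varphi'=\Phi$. By Proposition~\ref{propMain}, an analogy assertion holds under
$\Phi$ iff it holds on each copy, so Lemma~\ref{lemProject} settles the checks on
analogy assertions. An inclusion query passes the last check because $\I$ is a
classical model of $\K$.

\paragraph{Part 3.}
We use the \textsc{NP}-complete problem positive one-in-three satisfiability
\cite{Sch78}: given triples of variables, is there a $\{0,1\}$-assignment under
which each triple sums to $1$? Take names $O$ and $E$, a name $N_x$ for each
variable $x$, and a name $N_t$ for each triple $t$. Let $\T$ contain $\ana OEOE$
and, for each triple $t=(x,y,z)$,
\[
\ana O{N_x}{N_y}{N_t},\qquad \ana O{N_t}{N_z}E .
\]
Call $v:V\to\{0,1\}$ \emph{balanced} if $v(A)+v(D)=v(B)+v(C)$ for each $\ana ABCD$
in $\T$. When $v(O)=0$ and $v(E)=1$, this says that $v(N_t)=v(N_x)+v(N_y)$ and
$v(N_t)+v(N_z)=1$ for each triple. So such a balanced $v$ exists iff the instance
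has a solution.

Given such a $v$, put $\varphi(A)=\{a_{v(A)}\}$ in the four-feature frame. By
Proposition~\ref{propMain}, this is a model of $\T$, and it violates
$O\sqsubseteq E$. Conversely, suppose that a main model of $\T$ violates
$O\sqsubseteq E$. As $O$ and $E$ have the same shape, some domain $i$ lies in
exactly one of $\delta(O)$ and $\delta(E)$. Let $v(A)=1$ iff $i\in\delta(A)$. Both
$v$ and $1-v$ are balanced, and one of them maps $O$ to $0$ and $E$ to $1$. Hence
$\T\models_m O\sqsubseteq E$ iff the instance has no solution. \qed

\subsection*{Proof of Theorem \ref{thmNoBound}}
Take a main model of the premises of \eqref{eqRound} and a domain $l$, and let
$v(A)\in\{0,1\}$ indicate whether $l\in\delta(A)$. Adding the equations
$v(Y_i)-v(O)=v(X_{i+1})-v(X_i)$ gives $\sum_i(v(Y_i)-v(O))=0$. The summands are
all non-negative or all non-positive, so they vanish. Thus
$\delta(O)=\delta(Y_1)$. Since also $\sh(O)=\sh(Y_1)$, we get
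$\varphi(O)=\varphi(Y_1)$.

For the second claim, represent $\mathbb Z_n$ by $1,\dots,n$. Say that $O$ and the
$Y_i$ have sort $a$, and that the $X_i$ have sort $b$. Let $\Sigma$ be the
following set of flat statements over these names. It contains the inclusions
$A\sqsubseteq A$. It contains $\ana ABCD$ if $A$ and $B$ have the same sort, $C$
and $D$ have the same sort, and the multisets $\{A,D\}$ and $\{B,C\}$ are either
\begin{itemize}
\item equal, or
\item $\{O,X_{i+1}\}$ and $\{Y_i,X_i\}$ in some order, in which case the assertion
has \emph{index} $i$.
\end{itemize}
We claim that for each $j$ there is a main interpretation $\I_j$ whose true flat
statements over these names are exactly the members of $\Sigma$ that do not have
index $j$. By symmetry, let $j=n$. With $e_1,\dots,e_n$ the unit vectors, define
vectors in $\{0,1\}^n$ by
\[
u(O)=0,\qquad u(Y_i)=e_i,\qquad u(X_i)=e_1+\dots+e_{i-1}.
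\]
Take $n$ mutually non-analogous copies of the four-feature frame. In copy $l$,
give $A$ the single feature $a_{u(A)_l}$ or $b_{u(A)_l}$, according to its sort.
Distinct names get distinct sets of the same size, so only trivial inclusions
hold. Two names have the same shape iff they have the same sort. By
Proposition~\ref{propMain}, $\ana ABCD$ thus holds iff the conditions on sorts are
met and $u(B)-u(A)=u(D)-u(C)$.

The vectors of each sort are affinely independent. So if all four names have the
same sort, the equation says that the two multisets are equal. Otherwise, by
symmetry, let $A,B$ have sort $a$, and let $C=X_s$ and $D=X_t$ with $s\leq t$. The
equation becomes $u(B)-u(A)=e_s+\dots+e_{t-1}$. It holds iff either $s=t$ and
$A=B$, or $t=s+1$, $A=O$ and $B=Y_s$. This proves the claim.

Any set of fewer than $n$ members of $\Sigma$ misses some index $j$. It then holds
in $\I_j$, so its flat consequences over our names lie in $\Sigma$. Thus $\Sigma$
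is closed under sound flat rules with fewer than $n$ premises. It is also closed
under W1--W6. For W1, W2 and W6 this holds because its inclusions are trivial, and
for W3 and W5 because at most one premise has an index. For W4, view $\ana ABCD$
as a step from $(A,C)$ to $(B,D)$. If both premises have an index, they are steps
between $(O,X_i)$ and $(Y_i,X_{i+1})$, or between the transposes of these pairs.
As they share a pair, they have the same index. So the premises of W4 also hold in
some $\I_j$.

If a derivation uses further names, replace them by $O$. This preserves soundness
and turns instances of W1--W6 into instances of the same rules. Since $\Sigma$
contains the premises of \eqref{eqRound} but not its conclusion, the theorem
follows. \qed

\subsection*{Proof of Theorem \ref{thmStrong}}
We use Slobodskoi's theorem \cite{Slo81} in the form given in
\cite[Theorem~2.1]{BW15}: there is a finitely presented group for which the set of
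words with a non-trivial image in some finite quotient is recursively enumerable
but not recursive. The set of words that are trivial in all finite quotients is
therefore not recursively enumerable.

Given a word, we introduce generators for the identity, for inverses, and for
prefixes of the word and of the relators. This effectively yields a finite
presentation of the same group with the following properties. All relations have
the form $xy=z$ for generators $x,y,z$. There is a generator $e$ with the relation
$ee=e$, and each generator $x$ has a relation $xx'=e$ for some generator $x'$. Some
generator $t$ represents the given word. Take a natural name $N_x$ for each
generator, and let
\[
\T=\{\sana{N_e}{N_x}{N_y}{N_z}\mid xy=z\text{ is a relation}\}.
\]
In every weak model of $\T$ we have $|\varphi(N_e)|=|\varphi(N_t)|$. Hence each of
the queries $N_e\sqsubseteq N_t$ and $\sana{N_e}{N_e}{N_e}{N_t}$ holds iff
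$\varphi(N_e)=\varphi(N_t)$. It remains to show that $\T$ has a weak model with
$\varphi(N_e)\neq\varphi(N_t)$ iff some homomorphism $\theta$ to a finite group
has $\theta(t)\neq1$.

Suppose that $\theta$ is such a homomorphism, to a finite group $G$. Then
$|G|\geq2$. Take $\F=G\times G$, with the domains $\{g\}\times G$. All domains are
analogous, and the bijections preserve the second coordinate. Let $\X=\{\F\}$, let
the individuals be the proper subsets of $\F$, and let $\pi$ be the identity.
Interpret $N_x$ as the natural concept with
\[
\varphi(N_x)=\{(\theta(x)a,a)\mid a\in G\}.
\]
This set has one feature in each domain, and its features have distinct second
coordinates. The only matching from $N_y$ to $N_z$ is therefore left
multiplication by $\theta(z)\theta(y)^{-1}$. For a relation $xy=z$, this is left
multiplication by $\theta(x)$, which is also the only matching from $N_e$ to
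$N_x$. So $\T$ is satisfied, and $\varphi(N_e)\neq\varphi(N_t)$.

Conversely, take a weak model of $\T$ with $\varphi(N_e)\neq\varphi(N_t)$, and let
$\Omega=\delta(N_e)$. For the relation $xx'=e$,
Proposition~\ref{propTranslations}(1) gives
\[
\Omega\setminus\delta(N_x)=\delta(N_{x'})\setminus\Omega,\qquad
\delta(N_x)\setminus\Omega=\Omega\setminus\delta(N_{x'}).
\]
In each equation, one side lies inside $\Omega$ and the other outside, so both
sides are empty. Thus $\delta(N_x)=\Omega$ for all $x$. Let $\Gamma_\Omega$ be the
finite group of elements of $\Gamma$ that fix every domain outside $\Omega$. Its
elements are determined by their moving parts, so we can identify $\mu(N_y,N_z)$
with
\[
[y,z]=\{g\in\Gamma_\Omega\mid g\varphi(N_y)=\varphi(N_z)\}.
\]
Let $H=[e,e]$. If $[y,z]$ is non-empty, then
$[z,z]=\{g'g^{-1}\mid g,g'\in[y,z]\}$. From $[e,x]=[x',e]\neq\emptyset$ we
therefore get $[x,x]=H$. Choose $g_x\in[e,x]$. Then $[e,x]=g_xH$ and
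$g_xHg_x^{-1}=[x,x]=H$. So $\theta(x)=g_xH$ is an element of the finite group
$N(H)/H$, where $N(H)$ is the normaliser of $H$ in $\Gamma_\Omega$.

For a relation $xy=z$ we have $g_x\in[e,x]=[y,z]$. Hence $g_xg_y\in[e,z]$, that
is, $\theta(x)\theta(y)=\theta(z)$. Thus $\theta$ extends to a homomorphism.
Finally, $g_t\notin H$ because $\varphi(N_e)\neq\varphi(N_t)$, so
$\theta(t)\neq1$. \qed

\subsection*{Proof of Proposition \ref{propFull}}
The full logic interprets an in-between concept as the set of individuals that
have all features common to its two arguments. For an intra-domain role $r$, it
requires that $(\exists r.C)^\I=\{d\mid\kappa_r(\varphi(C))\subseteq\pi(d)\}$ for
all concepts $C$. Here $\kappa_r$ is a map on feature sets that must act domain by
domain, commute with the maps $\sigma_{(i,j)}$, and preserve non-emptiness
\cite[Definition~2]{SIG21}. The identity is such a map.

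A countermodel in the full logic is also one in ours. Conversely, take a
countermodel in our logic. Interpret all concept names outside $V$ and all ordinary
roles as empty. Interpret each intra-domain role as
$\{(d,d')\mid\pi(d')\subseteq\pi(d)\}$. By induction, the extension of every
concept has the form $\{d\mid F\subseteq\pi(d)\}$ for some $F\subseteq\F$. For
intra-domain $r$, it follows that
$(\exists r.C)^\I=C^\I=\{d\mid\varphi(C)\subseteq\pi(d)\}$. So we can take each
$\kappa_r$ to be the identity. Flat statements over $V$ are unaffected. \qed

\end{document}
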